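# How Often Must a Client Participate? Tight Bounds for Federated Learning with Unknown Participation Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), clients participate at different and unknown rates, which biases training. History-based corrections such as FedAU need each client to return many times. In large systems a client may be seen only once, and convergence has been considered impossible in that case. We determine what is achievable when each of $N$ clients participates at most $r$ times, at unknown Bernoulli rates that differ by at most a fixed factor $\kappa$. For $r$ up to order $\log N$, the minimax squared gradient norm is
$$\exp\Big(-\Theta\Big(\sqrt{\log N/\sqrt\kappa}+r/\sqrt\kappa\Big)\Big).$$
In particular, one participation per client suffices for convergence. The upper bound is attained by aggregation weights of both signs. The lower bound holds for all algorithms, with unlimited rounds and memory, even when gradients are exact and the global objective is strongly convex. An error polynomially small in $N$ is therefore possible exactly when $r=\Omega(\log N)$, whereas $r=1$ is enough if the rates are known.

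## 1 Introduction

Federated learning (FL) trains a model $\mathbf x\in\mathbb R^d$ on the average of $N$ local objectives,
$$f(\mathbf x):=\frac1N\sum_{n=1}^N F_n(\mathbf x).\tag{1}$$
The function $F_n$ can be queried only while client $n$ participates. If client $n$ participates in each round with an unknown probability $p_n$, plain federated averaging optimizes a version of (1) reweighted by the $p_n$. The FedAU algorithm of Wang and Ji (2024) removes this bias. Each client estimates $1/p_n$ from the intervals between its own participations and uses the estimate as its aggregation weight.

**Clients That Participate Only a Few Times.** After $T$ rounds, the cost of unknown rates in the FedAU bound is a term of order $\log^2T/(T\min_np_n)$. This term is of lower order as $T\to\infty$, but it does not decrease with $N$. The bound certifies an error $\epsilon$ only after every client has participated about $1/\epsilon$ times.

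Cross-device FL is in the opposite regime. The population is huge, and a device is likely to take part only once (Kairouz et al., 2021). Citing a lower bound of Yang et al. (2022), Wang and Ji remark that no algorithm can then converge to the solution of (1) unless further information is shared. This leaves the whole range between one participation and $1/\epsilon$ participations open, and we ask:

*How many participations per client are **necessary and sufficient** to optimize (1) when the participation statistics are unknown?*

**Our Contributions.** We keep the Bernoulli model of Wang and Ji, with $p_n\in[p,\kappa p]$, and let each client leave after $r$ participations. Define
$$\Lambda:=\sqrt{\frac{\ln N}{\sqrt\kappa}},\qquad \Phi:=\Lambda+\frac r{\sqrt\kappa}.\tag{2}$$
The following results hold for $r$ up to a constant multiple of $\ln N$.

1. We give signed aggregation weights that achieve error $\mathcal O(e^{-\Phi/4})$. For $r=1$, a client's weight depends only on the round in which it arrives. The impossibility remark therefore does not extend to Bernoulli arrivals with a known range of rates.
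2. We prove that every algorithm has worst-case error at least $e^{-C\Phi}$. This is our main result. It matches the upper bound up to the constant in the exponent, in each of $N$, $r$ and $\kappa$.
3. We show that known rates allow error $\mathcal O(N^{-1/6})$ with $r=1$. Not knowing the rates thus raises the required population from $\mathrm{poly}(1/\epsilon)$ to $\exp(\Theta(\sqrt\kappa\log^2(1/\epsilon)))$.

**Related Work.** Unknown participation has been handled by storing stale updates (Gu et al., 2021; Jhunjhunwala et al., 2022; Rodio and Neglia, 2024) and by weights based on participation history (Wang and Ji, 2024; Xiang et al., 2024; 2026). These guarantees rely on clients returning repeatedly. Other works accept the reweighted objective (Rahimi and Kalogerias, 2025) or estimate rates from client covariates (Morishita, 2026). The constant lower bound of Yang et al. (2022, Theorem 1) uses a worst-case participation process. We know of no earlier result that gives vanishing error, or a matching lower bound, with unknown rates and a bounded number of participations.

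Our tools come from two areas. Signed weights for correcting sampling bias go back to Good and Toulmin (1956). We take the use of Chebyshev polynomials and the dual moment-matching priors from Wu and Yang (2019); see also Lepski et al. (1999). Our count rule is a close relative of the Wu–Yang estimator. Extrapolation across early and late respondents is an established heuristic in surveys (Armstrong and Overton, 1977). Our hard function modifies the chain quadratic of Nesterov (2004), using hidden random directions as in Woodworth and Srebro (2016) and Carmon et al. (2020).

The risk in Wu and Yang (2019) also has the square root of a logarithm in its exponent, because some items are never observed. Here every client is eventually observed, and with exact gradients one can compute $\nabla f$ at any fixed point without error. The difficulty comes from having to query a *sequence* of points while the population runs out.

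## 2 FL with a Participation Budget

Rounds are indexed by $t=0,1,\dots$. Client $n$ has a random set $\mathcal A_n$ of rounds, which contains each round independently with probability $p_n$. It participates in the first $r$ rounds of $\mathcal A_n$ and then leaves. We write $\mathbb 1_t^n=1$ if it participates in round $t$, and $\mathbb 1_t^n=0$ otherwise.

**Admissible Algorithms.** In each round, an algorithm sees which clients participate and may send each of them up to $N$ queries. A query $\mathbf x$ to client $n$ returns a stochastic gradient $\mathbf g_n(\mathbf x)$. Each query may depend on a random seed and on everything observed so far, including other answers in the same round. The algorithm outputs $\hat{\mathbf x}$ at the latest when all clients have left. This covers local steps, stored updates, and any weighting based on participation history.

Our upper bound uses a simple member of this class.

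> **Algorithm 1: Windowed averaging with pluggable weights**
>
> **Input:** consecutive intervals of rounds $W_1,\dots,W_R$ (windows), and a rule that computes $\omega_t^n\in\mathbb R$ from $t$ and client $n$'s own history.
>
> 1. Set $\mathbf x_1=\mathbf 0$. Draw disjoint groups $S_1,\dots,S_R$ of $n_0:=\lceil\sqrt N\rceil$ clients each, uniformly at random.
> 2. For $j=1,\dots,R$, collect $\mathbf v_j=\frac1{n_0}\sum_{n\in S_j}\sum_{t\in W_j}\mathbb 1_t^n\,\omega_t^n\,\mathbf g_n(\mathbf x_j)$ and set $\mathbf x_{j+1}=\mathbf x_j-\mathbf v_j/L$.
> 3. Output one of $\mathbf x_1,\dots,\mathbf x_R$, chosen uniformly at random.

Here $L$ is the smoothness constant. Using one group per window keeps $\mathbf x_j$ independent of the histories from which that window's weights are computed.

*All proofs are in Appendix B.*

## 3 Signed Aggregation Weights

**Intuition.** Within each window, every client should receive an expected total weight close to one, whatever its rate. For $M\ge1$, we call a weight rule *$(\beta,M)$-balanced* if, for all $j$ and $n$,
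$$\Big|\mathbb E\sum_{t\in W_j}\mathbb 1_t^n\omega_t^n-1\Big|\le\beta\qquad\text{and}\qquad\sum_{t\in W_j}\mathbb 1_t^n|\omega_t^n|\le M.\tag{3}$$

**Technical Challenge.** For $r=1$, a client with rate $q$ arrives in round $t$ with probability $q(1-q)^t$. Over a short window, this function of $q$ hardly changes. Every nonnegative weighting therefore has nearly the same dependence on $q$, and that dependence is not constant.

**Key Idea.** Differences in time do change the dependence on $q$:
$$q(1-q)^t-q(1-q)^{t+1}=q^2(1-q)^t.$$
Signed weights can thus produce $(1-q)^t$ times a polynomial in $q$ with no constant term. We use the following polynomial, written in terms of the odds $w$ of participating.

**Lemma 1 (Extrapolation polynomial).** *Let $1\le k\le B$ be integers and let $w_0>0$ satisfy $16\kappa w_0B\le k$. There is an explicit polynomial $G(w)=\sum_{i=1}^k\gamma_iw^i$ with $|\gamma_i|\le2\binom kiw_0^{-i}$ and*
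$$\big|1-(1+w)^{-B}G(w)\big|\le3e^{-k/\sqrt\kappa}\qquad\text{for all }w\in[w_0,2\kappa w_0].$$

**Arrival-Time Rule.** Fix a degree $k$. Divide the rounds into blocks $1,2,\dots$ of length $b=\lfloor1/(16\kappa pR)\rfloor$, and let $W_j$ consist of blocks $(j-1)k+1,\dots,jk$. For window $j$, take $G$ from Lemma 1 with $B=jk$ and $w_0=bp$, and expand
$$G(w)=w\sum_{l=0}^{k-1}\alpha_l(1+w)^l.$$
A first participation in block $jk-l$ gets weight $\alpha_l$. Later participations get weight zero.

**Count Rule.** Let $b=\lfloor r/(32\kappa pR)\rfloor$ and $W_j=[(R+j-1)b,(R+j)b)$. For round $t$, take $G$ from Lemma 1 with $k=r$, $B=t+1$ and $w_0=p$. A participation in round $t$ that follows exactly $i$ earlier ones gets weight $\gamma_{i+1}\big/\big(b\binom ti\big)$.

**Implementation.** A client stores only its group label and participation count. The server needs only the sum of weighted updates in each window, so it holds $\mathcal O(1)$ vectors of size $d$. The weights can be as large as a power of $N$. These rules are meant to establish the optimal rate, and we make no claim about their practical performance.

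## 4 Convergence Analysis and Lower Bound

**Assumption 1.** Each $\nabla F_n$ is $L$-Lipschitz, and $f(\mathbf 0)-\inf f\le\mathcal F$.

**Assumption 2.** Stochastic gradients are unbiased and have variance at most $\sigma^2$. Each query uses fresh, independent noise.

**Assumption 3.** $\|\nabla F_n(\mathbf x)-\nabla f(\mathbf x)\|\le\delta$ for all $\mathbf x$ and $n$.

**Assumption 4.** The sets $\mathcal A_n$ are independent of each other and of the gradient noise. The rates satisfy $p_n\in[p,\kappa p]$, where $0<\kappa p\le N^{-1/4}$. The algorithm knows $p$ and $\kappa$, but not the $p_n$.

Assumptions 1–3 are the standard ones, also used by Wang and Ji (2024). The condition on $\kappa p$ says that a round involves at most $N^{3/4}$ clients on average.

We fix $\kappa>1$, $L,\delta,\mathcal F>0$ and $\sigma\ge0$. "Large $N$" means $N$ above a threshold that depends on these five numbers, but not on $p$ or $r$. We write $c_\kappa>0$ for a sufficiently small constant depending only on $\kappa$.

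**Main Results.** We first analyze Algorithm 1 with arbitrary balanced weights.

**Theorem 2 (Convergence with balanced weights).** *Let $N\ge256$ and $R\le N^{1/4}$. If the weights are $(\beta,M)$-balanced and $\zeta:=\beta^2+M^2/\sqrt N\le1/12$, then*
$$\mathbb E\|\nabla f(\hat{\mathbf x})\|^2\le\frac{4L\mathcal F}R+\zeta\,(114\delta^2+6\sigma^2).$$

Only the bias of the weights enters without a factor that decays in $N$. An individual weight can be very far from $1/p_n$.

**Theorem 3 (Bounding the weights).** *Let $32\kappa pR\le1$.*

1. *The arrival-time rule is $\big(3e^{-k/\sqrt\kappa},(65\kappa R)^k\big)$-balanced.*
2. *The count rule is $\big(3e^{-r/\sqrt\kappa},R(128\kappa)^r\big)$-balanced.*
3. *If the $p_n$ are known, there is a $(0,35\kappa R)$-balanced rule that uses only first participations.*

**Corollary 4 (Upper bound).** *For large $N$ and $1\le r\le c_\kappa\ln N$, Algorithm 1 with one of the two rules of Section 3 achieves*
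$$\mathbb E\|\nabla f(\hat{\mathbf x})\|^2\le\mathcal O\big((L\mathcal F+\delta^2+\sigma^2)\,e^{-\Phi/4}\big).$$
*If the $p_n$ are known, it achieves $\mathcal O\big((L\mathcal F+\kappa^2(\delta^2+\sigma^2))N^{-1/6}\big)$ with $r=1$.*

For $r=1$, the rate comes from a simple balance. Error $\epsilon$ calls for $R\approx1/\epsilon$ windows and degree $k\approx\sqrt\kappa\log(1/\epsilon)$. The population must then average out weights of size about $R^k$. The next theorem shows that no method avoids this cost.

**Theorem 5 (Lower bound).** *There is a constant $C$, depending only on $\min\{\kappa,2\}$, such that the following holds for large $N$, every $p$ allowed by Assumption 4, and $1\le r\le c_\kappa\ln N$. For every admissible algorithm, some instance satisfying Assumptions 1–4 has*
$$\mathbb E\|\nabla f(\hat{\mathbf x})\|^2\ge e^{-C\Phi}.$$
*The instance has dimension $N^{o(1)}$ and a strongly convex $f$. The bound holds even if queries return exact values and gradients.*

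The proof builds a chain of hidden directions $\theta_1,\dots,\theta_R$. The direction $\theta_i$ is encoded in the average data of one group of clients, and those data can be read only by a query aligned with $\theta_{i-1}$. We correlate the data with the rates so that the members of group $i$ who participate during the $i$-th time window reveal almost nothing about $\theta_i$. The algorithm can then advance by at most one direction per window, and all clients leave before it reaches the end.

Let $\mathcal E$ be the infimum over algorithms of the supremum over instances, in any dimension, of $\mathbb E\|\nabla f(\hat{\mathbf x})\|^2$.

**Corollary 6 (Minimax error).** *For large $N$ and $1\le r\le c_\kappa\ln N$,*
$$e^{-C\Phi}\le\mathcal E\le e^{-\Phi/5}.$$
*For an arbitrary budget $r=r(N)$, we have $\mathcal E\le N^{-\Omega(1)}$ if and only if $r=\Omega(\log N)$.*

The first claim combines Corollary 4 and Theorem 5. The second follows because $\mathcal E$ is nonincreasing in $r$, as extra participations can be ignored. For $\kappa\ge2$, both constants in the exponents are absolute.

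This shows how far the $1/\epsilon$ participations in the FedAU bound can be reduced. With a population polynomial in $1/\epsilon$, $\Theta(\log(1/\epsilon))$ participations are necessary and sufficient. With a single participation, the necessary and sufficient population satisfies $\ln N=\Theta(\sqrt\kappa\ln^2(1/\epsilon))$.

## 5 Conclusion

We have characterized FL with unknown participation statistics and a limited number of participations per client, up to constants in the exponent. Signed weights make convergence possible with one participation, but no algorithm attains a polynomial rate with $o(\log N)$ of them. Two questions remain open: the sharp constant in the exponent, and the rate when every local objective is convex.

# Appendix

## A Additional Discussion

### A.1 Scope of the Model

As in Wang and Ji (2024), participation is uncontrollable. A client cannot decline a round to save its budget. A client that could observe its own availability for a long time without participating could estimate $p_n$, and Theorem 5 does not cover that setting. Since a run ends when the clients have left, convergence refers to $N\to\infty$. The local objectives in our hard instance need not be convex, which Assumptions 1–3 allow.

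### A.2 Bounded Global Gradient

One option in the FedAU analysis assumes that $\nabla f$ is bounded. Our upper bound does not need this assumption, and our lower bound survives it.

Outside the ball of radius $2\Gamma$ defined in Appendix B.7, all local objectives equal one fixed radial function. Continue it linearly in $\|\mathbf x\|$ beyond radius $3\Gamma$. Then $f$ is convex with bounded gradient and has the same minimizer. In the modified region, the gradient before scaling has norm at least one, so the final estimate of Appendix B.8 still holds.

## B Proofs

### B.1 Preliminaries

Let $T_k$ be the Chebyshev polynomial of degree $k$. We use its classical extremal property: if $\deg P\le k$ and $|P|\le1$ on $[-1,1]$, then $|P(y)|\le T_k(|y|)$ for all real $|y|\ge1$.

With $\rho_\kappa:=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$, we have
$$\tfrac12\rho_\kappa^k\le T_k\Big(\frac{\kappa+1}{\kappa-1}\Big)\le\rho_\kappa^k,\qquad\frac2{\sqrt\kappa}\le\ln\rho_\kappa\le\frac2{\sqrt\kappa-1}.\tag{4}$$
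In particular, $T_k(3)\le6^k$. We also use $(n/i)^i\le\binom ni\le(en/i)^i$ for $1\le i\le n$.

### B.2 Proof of Lemma 1

Let $U(w)=\sum_{i=0}^k\binom Biw^i$. For $0\le w\le2\kappa w_0$,
$$0\le1-(1+w)^{-B}U(w)=\Pr\Big\{\mathrm{Bin}\Big(B,\frac w{1+w}\Big)>k\Big\}\le\Big(\frac{eBw}k\Big)^k\le(e/8)^k\le e^{-k}.$$

Let $\tilde T$ be $T_k$ rescaled to the interval $[w_0,2\kappa w_0]$ and normalized so that $\tilde T(0)=1$. By (4), $|\tilde T|\le2\rho_{2\kappa}^{-k}\le2e^{-k/\sqrt\kappa}$ on that interval. Then $G:=U-\tilde T$ has no constant term and satisfies the error bound.

All roots of $\tilde T$ are at least $w_0$, so its $i$-th coefficient has magnitude at most $\binom kiw_0^{-i}$. The $i$-th coefficient of $U$ satisfies $\binom Bi\le(eB/i)^i\le(k/(iw_0))^i\le\binom kiw_0^{-i}$. ∎

### B.3 Proof of Theorem 2

Let $\mathbb E_j$ condition on $S_1,\dots,S_{j-1}$ and on the participation and noise of those clients. This fixes $\mathbf x_j$, at which all gradients below are evaluated. Put $H=\|\nabla f\|+\delta$ and $\mathbf y_n=\sum_{t\in W_j}\mathbb 1_t^n\omega_t^n\mathbf g_n$.

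Given also $S_j$, the vectors $\mathbf y_n$ for $n\in S_j$ are independent. By (3), their means are $m_n\nabla F_n$ with $|m_n-1|\le\beta$, and their second moments are at most $M^2(H^2+\sigma^2)$. Write
$$\mathbf v_j-\nabla f=\frac1{n_0}\sum_{n\in S_j}(\mathbf y_n-m_n\nabla F_n)+\frac1{n_0}\sum_{n\in S_j}(m_n-1)\nabla F_n+\frac1{n_0}\sum_{n\in S_j}(\nabla F_n-\nabla f).$$
The first term has second moment at most $M^2(H^2+\sigma^2)/n_0$. The second has norm at most $\beta H$.

The third term is a sample mean, drawn without replacement from the unused clients, so its variance is at most $\delta^2/n_0$. The vectors $\nabla F_n-\nabla f$ sum to zero over all clients, and at most $Rn_0\le2N^{3/4}\le N/2$ clients have been used. Its mean therefore has norm at most $4N^{-1/4}\delta$, and its second moment is at most $17\delta^2/\sqrt N$.

Combining the three terms and using $\zeta\le1/12$ gives
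$$\mathbb E_j\|\mathbf v_j-\nabla f\|^2\le3\zeta(H^2+\sigma^2+17\delta^2)\le\tfrac12\|\nabla f\|^2+\zeta(57\delta^2+3\sigma^2).$$
By smoothness,
$$f(\mathbf x_{j+1})\le f(\mathbf x_j)-\frac1{2L}\|\nabla f\|^2+\frac1{2L}\|\mathbf v_j-\nabla f\|^2.$$
Taking expectations and summing over $j$ proves the claim. ∎

### B.4 Proof of Theorem 3

Fix a client with rate $q\in[p,\kappa p]$.

*Arrival-time rule.* We have $1/(32\kappa R)\le w_0=bp\le1/(16\kappa R)$, so Lemma 1 applies with $B=jk\le Rk$. Let $w=(1-q)^{-b}-1$. Then $bq\le w\le bq/(1-bq)\le2bq$, so $w\in[w_0,2\kappa w_0]$.

The first participation falls in block $B-l$ with probability $w(1+w)^{l-B}$. The expected total weight in $W_j$ is therefore $(1+w)^{-B}G(w)$, which gives the bound on $\beta$. Expanding $w^{i-1}=((1+w)-1)^{i-1}$ gives
$$|\alpha_l|\le\sum_{i=1}^k2^{i-1}|\gamma_i|\le(1+2/w_0)^k\le(65\kappa R)^k.$$

*Count rule.* Here $b\ge r$ and $b\ge r/(64\kappa pR)$. Each round used satisfies $Rb\le t<2Rb$, so Lemma 1 applies. Let $w=q/(1-q)\in[p,2\kappa p]$.

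For $i<r$, the client participates in round $t$ after exactly $i$ earlier participations with probability $\binom tiw^{i+1}(1+w)^{-t-1}$. Round $t$ thus contributes expected weight $(1+w)^{-t-1}G(w)/b$. Summing over the $b$ rounds gives the bound on $\beta$. Each weight has magnitude at most
$$\frac{2\binom r{i+1}p^{-i-1}}{b\binom ti}\le\frac{2r}{bp}\Big(\frac r{tp}\Big)^i\le2R(64\kappa)^r.$$
There are at most $r$ participations and $2r\le2^r$, which gives the bound on $M$.

*Known rates.* Let $W_j=[(j-1)b,jb)$ with $b=\lfloor1/(16\kappa pR)\rfloor$. The first participation lies in $W_j$ with probability at least $bp(1-\kappa pRb)\ge1/(35\kappa R)$. Use the reciprocal of the exact probability as the weight. ∎

### B.5 Proof of Corollary 4

*Case 1: $r/\sqrt\kappa\le\Lambda/3$.* Use the arrival-time rule with $R=\lceil e^{\Lambda/3}\rceil$ and $k=\lfloor\sqrt\kappa\Lambda/2\rfloor$. Then $\beta^2=\mathcal O(e^{-\Lambda})$ and $\ln M\le(1/6+o(1))\ln N$. Hence $1/R+\zeta=\mathcal O(e^{-\Lambda/3})$.

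*Case 2: $r/\sqrt\kappa>\Lambda/3$.* Use the count rule with $R=\lceil e^{r/\sqrt\kappa}\rceil\le3^r$. If $c_\kappa\le1/(5\ln(384\kappa))$, then $R\le M\le N^{1/5}$ and $N^{-1/10}\le e^{-r}$. Hence $1/R+\zeta=\mathcal O(e^{-r/\sqrt\kappa})$.

In both cases, the hypotheses of Theorems 2 and 3 hold for large $N$. The first claim follows from $\max\{\Lambda/3,r/\sqrt\kappa\}\ge\Phi/4$. For known rates, take $R=\lceil N^{1/6}\rceil$. ∎

### B.6 A Prior That Is Invisible in One Window

We begin the proof of Theorem 5 with a converse to Lemma 1. It has to hold uniformly in the position of the window.

**Lemma B.1.** *There is $C_0$, depending only on $\min\{\kappa,2\}$, with the following property. Let $\kappa p\le1/2$, and let $u\ge0$ and $K\ge1$ be integers. Every polynomial $G$ with $\deg G\le K$ and $G(0)=0$ satisfies*
$$\max_{q\in[p,\kappa p]}\big|1-(1-q)^uG(q)\big|\ge\eta_K:=\tfrac12e^{-C_0K/\sqrt\kappa}.$$

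*Proof.* Call the maximum $E$, and assume $E\le1/2$, since otherwise there is nothing to prove. Write $\bar p=\kappa p$, $\rho=\rho_\kappa$ and $c_0=6\kappa/(\kappa-1)$.

We first bound $u$. Let $q_0=(p+\bar p)/2$. On $[p,q_0]$ we have $|G|\le\frac32(1-q_0)^{-u}$. The extremal property, applied to this interval, gives
$$\tfrac12(1-\bar p)^{-u}\le G(\bar p)\le\tfrac32\,6^K(1-q_0)^{-u}.$$
Since $\ln\frac{1-q_0}{1-\bar p}\ge\frac{\bar p-p}2$ and $3\cdot6^K\le e^{3K}$, it follows that $u\bar p\le c_0K$. Consequently $|G|\le\frac32e^{2c_0K}$ on $[p,\bar p]$.

Next let $D=\lceil2e\rho c_0K\rceil$, and let $V$ be the Taylor polynomial of $(1-q)^u$ at zero of degree less than $D$. On $[0,\bar p]$, the remainder has magnitude at most
$$\binom uD\bar p^D\le(ec_0K/D)^D\le(2\rho)^{-D}.$$
The polynomial $1-VG$ has degree at most $K+D$ and equals one at zero. By the extremal property and (4), its maximum magnitude on $[p,\bar p]$ is at least $\rho^{-K-D}$. Therefore
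$$E\ge\rho^{-K-D}-\tfrac32e^{2c_0K}(2\rho)^{-D}\ge\tfrac12\rho^{-K-D}.$$
The last step uses $D\ln2\ge3\rho c_0K\ge2c_0K+K\ln\rho+\ln3$. Finally, $c_0$, $\rho$ and $\sqrt\kappa\ln\rho$ are all bounded in terms of $\min\{\kappa,2\}$. ∎

**Lemma B.2.** *Let $\kappa p\le1/2$. For all integers $t,K\ge1$, there are a probability measure $\mu$ on $[p,\kappa p]$ and a measurable function $h$ with $|h|\le1$ such that*
$$\int h\,d\mu=\eta_K,\qquad\int h(q)\,q^i(1-q)^{t-i}\,d\mu(q)=0\quad\text{for }1\le i\le\min\{K,t\}.$$

*Proof.* The listed functions $q^i(1-q)^{t-i}$ have the form in Lemma B.1 with $u=\max\{t-K,0\}$. In $C([p,\kappa p])$, the constant function $1$ is therefore at distance $E\ge\eta_K$ from their span.

By the Hahn–Banach and Riesz representation theorems, some signed measure $\nu$ of total variation norm one annihilates the span and has total mass $E$. Take $\mu=|\nu|$ and $h=(\eta_K/E)\,d\nu/d\mu$. ∎

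### B.7 A Strongly Convex Chain with Hidden Directions

For an integer $R\ge2$, set
$$m=R^{10},\qquad\tau=R^{-4},\qquad\Gamma=2\sqrt R.$$
Write $\mathbf x=(\mathbf x^{(1)},\dots,\mathbf x^{(R)})$ with blocks in $\mathbb R^m$. Let $\theta=(\theta_1,\dots,\theta_R)$ have blocks of unit norm. Put $a_i=\langle\theta_i,\mathbf x^{(i)}\rangle$ for $i\ge1$, and $a_0=1$.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $(-2,2)$. Define:

- $\phi(u)=u\chi(u)$;
- $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(u)=\chi(u/2)$, so that $\psi(u)=u^2/2$ on $[-2,2]$ and $|\psi'|\le4$;
- $s(a)=a-\tau\phi(a/\tau)$, which vanishes for $|a|\le\tau$;
- $\Xi(\mathbf x)=\chi(\|\mathbf x\|/\Gamma)$.

For absolute constants $C_1,C_2$ chosen below, and for $\mathbf v\in\mathbb R^{Rm}$, let
$$\begin{aligned}
\Psi(\mathbf x)&=\sum_{i=1}^R\Big[C_1\Big(\tau^2\psi(a_i/\tau)-\frac{a_i^2}2\Big)-a_{i-1}a_i+\tau^2\phi(a_{i-1}/\tau)\phi(a_i/\tau)\Big],\\
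\bar f(\mathbf x)&=\frac{C_1+2}2\|\mathbf x\|^2+C_2\big(\|\mathbf x\|-\Gamma/2\big)_+^2+\Xi(\mathbf x)\Psi(\mathbf x),\\
P_{\mathbf v}(\mathbf x)&=\Xi(\mathbf x)\sum_{i=1}^Rs(a_{i-1})\langle\mathbf v^{(i)},\mathbf x^{(i)}\rangle.
\end{aligned}$$
Call $\mathbf x$ *$j$-blind* if $\|\mathbf x\|>2\Gamma$, or if $|a_i|<\tau$ for all $i\ge j$.

**Lemma B.3.** *For suitable $C_1,C_2$, the following hold with absolute implied constants.*

(a) *$\bar f$ is $\mathcal O(1)$-smooth and $R^{-2}$-strongly convex, and $\|\nabla\bar f(\mathbf 0)\|=1$.*

(b) *The point $\mathbf x^\circ$ with blocks $(1-\frac i{R+1})\theta_i$ satisfies $\|\nabla\bar f(\mathbf x^\circ)\|=\mathcal O(R^{-7/2})$.*

(c) *Both $\|\nabla P_{\mathbf v}\|$ and $\|\nabla^2P_{\mathbf v}\|$ are $\mathcal O(R^5\|\mathbf v\|)$ everywhere.*

(d) *For every $\mathbf z$ and $j$, there is a function determined by $\theta_1,\dots,\theta_{j-1}$ and $\mathbf z^{(1)},\dots,\mathbf z^{(j)}$ that agrees with $\bar f+P_{\theta-\mathbf z}$ on the open set of $j$-blind points.*

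*Proof.* (a) For $\|\mathbf x\|\le\Gamma$, the function $\bar f$ without its convex $C_2$ term equals
$$\frac{C_1+2}2\sum_i\big(\|\mathbf x^{(i)}\|^2-a_i^2\big)+\sum_i\big(a_i^2-a_{i-1}a_i\big)+\tau^2\sum_i\Big[C_1\psi\Big(\frac{a_i}\tau\Big)+\phi\Big(\frac{a_{i-1}}\tau\Big)\phi\Big(\frac{a_i}\tau\Big)\Big].\tag{5}$$
The first sum has curvature $C_1+2$ in all directions orthogonal to the hidden ones. In $(a_1,\dots,a_R)$, the second sum has the tridiagonal Hessian with entries $(-1,2,-1)$. Its least eigenvalue is $4\sin^2\frac\pi{2R+2}\ge R^{-2}$.

For the third sum, the Hessian of $\phi(u)\phi(v)$ vanishes outside $[-2,2]^2$, and $\psi''(u)=\psi''(v)=1$ inside that square. Each $a_i$ occurs in at most two products. The third sum is therefore convex if $C_1$ is twice the maximum norm of this Hessian.

In the variables $a_i$, the Hessian of $\Psi$ is tridiagonal with bounded entries. Moreover, $\Psi(\mathbf 0)=0$ and $\|\nabla\Psi(\mathbf 0)\|=1$. On $\|\mathbf x\|\le2\Gamma$, this gives $|\Psi|=\mathcal O(\Gamma^2)$ and $\|\nabla\Psi\|=\mathcal O(\Gamma)$. Since $\|\nabla\Xi\|=\mathcal O(\Gamma^{-1})$ and $\|\nabla^2\Xi\|=\mathcal O(\Gamma^{-2})$, we can choose an absolute constant $C_2\ge\sup\|\nabla^2(\Xi\Psi)\|$.

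For $\|\mathbf x\|\ge\Gamma$, the $C_2$ term has Hessian at least $C_2I$, so $\nabla^2\bar f\succeq(C_1+2)I$ there. Thus $\bar f$ is continuously differentiable, and off the sphere $\|\mathbf x\|=\Gamma/2$ its Hessian lies between $R^{-2}I$ and $\mathcal O(1)I$. This proves (a).

(b) We have $\|\mathbf x^\circ\|\le\Gamma/2$, and the first two sums in (5) are stationary at $\mathbf x^\circ$. Each of the $R$ partial derivatives of the third sum is $\mathcal O(\tau)$.

(c) We have $|s(a)|\le|a|$, $|s'|=\mathcal O(1)$ and $|s''|=\mathcal O(1/\tau)$. On $\|\mathbf x\|\le2\Gamma$, the sum in $P_{\mathbf v}$ therefore has value $\mathcal O(\Gamma^2\|\mathbf v\|)$, gradient $\mathcal O(\Gamma\|\mathbf v\|)$ and Hessian $\mathcal O(\Gamma\|\mathbf v\|/\tau)$. The product rule gives the claim.

(d) If $|a_i|<\tau$, the $i$-th summand of $\Psi$ equals $-s(a_{i-1})a_i$. Adding the $i$-th summand of $P_{\theta-\mathbf z}$ leaves $-s(a_{i-1})\langle\mathbf z^{(i)},\mathbf x^{(i)}\rangle$. This vanishes if also $|a_{i-1}|<\tau$.

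The required function is obtained by deleting all summands with $i\ge j$ from both sums and adding $-\Xi(\mathbf x)s(a_{j-1})\langle\mathbf z^{(j)},\mathbf x^{(j)}\rangle$. For $\|\mathbf x\|>2\Gamma$, the two functions agree because $\Xi=0$. ∎

### B.8 Proof of Theorem 5

*Step 1: Parameters.* Set
$$R=\lceil e^{2\Lambda}\rceil,\quad b=\Big\lfloor\frac{e^{-\Lambda}}{\kappa p}\Big\rfloor,\quad\ell=\lceil3\sqrt\kappa\Lambda\rceil,\quad K=r+\ell,\quad\eta=\eta_K,$$
and let $W_j=[(j-1)b,jb)$ for $j=1,\dots,R$.

We have $R=N^{o(1)}$, while $e^\Lambda$ grows faster than every power of $\ln N$. For large $N$, Assumption 4 gives $b\ge e^{-\Lambda}/(2\kappa p)$, and $K/\sqrt\kappa\le4\Phi$. Taking $c_\kappa\le\min\{1,1/(40C_0)\}$, we obtain
$$\eta\ge\tfrac12e^{-4C_0\Phi}\ge N^{-1/8},\qquad(b\kappa p)^\ell\le e^{-\Lambda\ell}\le N^{-3}.\tag{6}$$

Let $X_n=|\mathcal A_n\cap[0,Rb)|$. Markov's inequality for $2^{-X_n}$ gives $\Pr\{X_n<r\}\le2^re^{-Rbp/2}$. Since $Rbp\ge e^\Lambda/(2\kappa)$, all clients leave before round $Rb$ with probability $1-o(1)$.

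*Step 2: A random instance.* Partition the clients into fixed groups $\mathcal C_1,\dots,\mathcal C_R$, each of size at least $N/(2R)$. Draw the $\theta_i$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. Let $(\mu_i,h_i)$ be given by Lemma B.2 with $t=ib$.

Independently for each $n\in\mathcal C_i$, draw $p_n\sim\mu_i$. Then draw $\xi_n$ from the $2m$ signed coordinate vectors of $\mathbb R^m$, with
$$\Pr\{\xi_n=\xi\mid p_n,\theta\}=\frac{1+h_i(p_n)\sqrt m\,\langle\theta_i,\xi\rangle}{2m}.$$
This is a distribution because $\sqrt m\langle\theta_i,\xi\rangle=\pm1$. It satisfies $\mathbb E[\xi_n\mid\theta]=\eta\theta_i/\sqrt m$.

Let $\mathbf z_n$ have $i$-th block $\frac{N\sqrt m}{\eta|\mathcal C_i|}\xi_n$ and all other blocks zero. Define
$$F_n=\lambda\,(\bar f+P_{\theta-\mathbf z_n}),\qquad\lambda=\eta R^{-12}.$$
Then $f=\lambda(\bar f+P_\Delta)$, where $\Delta=\theta-\frac1N\sum_n\mathbf z_n$. By (6),
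$$\mathbb E\|\Delta\|^2\le\sum_i\frac m{\eta^2|\mathcal C_i|}\le\frac{2R^2m}{\eta^2N}\le N^{-3/4+o(1)}.$$
Call the instance *good* if $\|\Delta\|\le N^{-1/4}$. This has probability $1-o(1)$.

For a good instance and large $N$, Lemma B.3(a)–(c) gives
$$f\text{ is }\frac\lambda{2R^2}\text{-strongly convex},\qquad\|\nabla f(\mathbf 0)\|\le2\lambda,\qquad\|\nabla f(\mathbf x^\circ)\|=\mathcal O(\lambda R^{-7/2}).\tag{7}$$
In particular, $f(\mathbf 0)-\min f\le4\lambda R^2$. Also $\|\theta-\mathbf z_n\|=\mathcal O(R^6/\eta)$ and $F_n-f=\lambda P_{\theta-\mathbf z_n-\Delta}$. The smoothness constants and gradient divergences are therefore $\mathcal O(\lambda R^{11}/\eta)=\mathcal O(1/R)$. Every good instance thus satisfies Assumptions 1–4 for large $N$, with exact gradients.

*Step 3: Window $i$ reveals almost nothing about $\theta_i$.* For $n\in\mathcal C_i$, let $O_n$ consist of the set $\mathcal A_n\cap[0,ib)$, together with $\xi_n$ if the client participates in $W_i$. For $A\subseteq[0,ib)$, write $\pi_A(q)=q^{|A|}(1-q)^{ib-|A|}$. Then
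$$\Pr\{\mathcal A_n\cap[0,ib)=A,\ \xi_n=\xi\mid\theta\}=\frac1{2m}\Big[\int\pi_A\,d\mu_i+\sqrt m\,\langle\theta_i,\xi\rangle\int h_i\pi_A\,d\mu_i\Big].\tag{8}$$
Dropping the second term defines a reference law for $O_n$ that does not depend on $\theta$. We compare the two laws in three cases.

- If $A$ gives no participation in $W_i$, then $\xi$ is unobserved. Summing (8) over $\xi$ removes the second term.
- If $A$ gives a participation in $W_i$ and $|A|\le K$, then $|A|\ge1$, and the second term vanishes by Lemma B.2.
- Otherwise $|A|>K$. Since the client participates in $W_i$, fewer than $r$ elements of $A$ precede $W_i$. Hence $|A\cap W_i|\ge\ell$.

Under either law, the last case has probability at most $\binom b\ell(\kappa p)^\ell\le N^{-3}$, by (6). Given $\theta$, the law of $O_n$ is therefore within total variation distance $N^{-3}$ of the reference law.

*Step 4: The algorithm stays blind.* Consider a simulated run in which queries to client $n$ in window $j$ are answered using $\lambda$ times the function of Lemma B.3(d), with $\mathbf z=\mathbf z_n$. Stop this run at round $Rb$, with output $\mathbf 0$ if it has not finished. Count the output as a query in window $R$. There are at most $rN^2+1\le N^3$ queries.

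Fix $i$. Let $V_i$ consist of:

- the algorithm's random seed and all $\theta_l$ with $l\ne i$;
- $(\mathcal A_n,\xi_n)$ for all $n\notin\mathcal C_i$;
- $O_n$ for all $n\in\mathcal C_i$.

Every simulated query in windows $1,\dots,i$ is a function of $V_i$. Indeed, the answering functions in these windows do not involve $\theta_i$. For $n\in\mathcal C_i$, they involve $\xi_n$ only when client $n$ answers during $W_i$.

Given $\theta_i$, the $O_n$ are independent of each other and of the rest of $V_i$. The rest of $V_i$ is also independent of $\theta_i$. By Step 3, the law of $(\theta_i,V_i)$ is within total variation distance $N^{-2}$ of a law under which $\theta_i$ is uniform and independent of $V_i$.

Under that law, Hoeffding's inequality bounds the probability that a given query has $\|\mathbf x\|\le2\Gamma$ and $|a_i|\ge\tau$ by
$$2\exp\Big(-\frac{m\tau^2}{8\Gamma^2}\Big)=2e^{-R/32}.$$
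Take a union bound over $i$ and over the queries in windows $1,\dots,i$. Except with probability
$$R\big(N^{-2}+2N^3e^{-R/32}\big)=o(1),$$
every simulated query in every window $j$ is $j$-blind.

On this event, Lemma B.3(d) and induction over the queries show that the simulated and real runs coincide before round $Rb$. Together with Step 1, the real output $\hat{\mathbf x}$ is $R$-blind with probability $1-o(1)$.

*Step 5: Blind outputs have a large gradient.* We have $\|\mathbf x^\circ\|\le\Gamma/2$ and $a_R(\mathbf x^\circ)=1/(R+1)$. Every $R$-blind point is therefore at distance at least $1/(2R)$ from $\mathbf x^\circ$. For a good instance and large $N$, (7) gives
$$\|\nabla f(\hat{\mathbf x})\|\ge\frac\lambda{2R^2}\|\hat{\mathbf x}-\mathbf x^\circ\|-\|\nabla f(\mathbf x^\circ)\|\ge\frac\lambda{4R^3}-\mathcal O(\lambda R^{-7/2})\ge\eta R^{-16}.$$

With probability at least $1/2$, the instance is good and the output is $R$-blind. By averaging, some good instance satisfies
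$$\mathbb E\|\nabla f(\hat{\mathbf x})\|^2\ge\tfrac12\eta^2R^{-32}\ge e^{-(8C_0+65)\Phi}$$
for large $N$, where the last step uses (6). Its dimension is $Rm=N^{o(1)}$. ∎
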